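# Deep Exploration with Switching Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian Actor-Critic (PBAC) hands control to a random member of a small ensemble every few steps. Episodic regret guarantees for posterior sampling keep one sample for a whole episode, and the standard examples against frequent resampling do not apply to small ensembles. We ask whether a fixed number $K$ of heads can explore deeply however often they take turns, and we answer this for tabular problems with exact posterior samples. If the dynamics are deterministic and the actors are entropy-regularized, every switching rule has Bayesian regret $\tilde O(\mathrm{poly}(S,A,H)\,T^{1-1/(K+2)})$ over $T$ episodes. For $K\ge2$, no bound that is polynomial in the problem size has a smaller exponent. Both hypotheses are needed. With greedy actors, or with stochastic transitions, $L$ head draws per episode can cause linear regret for $K^L/\mathrm{poly}(L)$ episodes, even with two heads. An upper bound matches this duration up to polynomial factors.

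## 1 Introduction

An agent finds a delayed reward only by taking a long sequence of compatible actions. Posterior sampling produces such sequences by drawing one hypothesis about the environment and following it until the episode ends (Strens, 2000; Osband et al., 2013).

The PBAC algorithm of Tasdighi et al. (2024) departs from this rule. It trains ten soft actor heads and redraws the active one every five or ten steps, so an episode of a thousand steps involves at least a hundred draws. The authors nevertheless report good performance under delayed rewards. Their analysis concerns the critic and does not cover this behavior policy.

There are two plausible ways to count the cost of switching. If $L$ draws from $K$ heads must all select the same head, the agent waits $K^{L-1}$ episodes. If it is enough that all heads favor the same destination, the wait does not depend on $L$. This leads to our question: *is exploration governed by the number of heads or by the number of switches?*

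We show that the answer depends on both the actor and the dynamics (Table 1). Entropy regularization has a second role here besides adding noise. Under deterministic dynamics it makes heads that share a destination also share a distribution over routes, so that any head can continue another's work. Without this property, heads that all want the same reward can prevent each other from reaching it.

| | Soft actors | Greedy actors |
|---|---|---|
| Deterministic dynamics | polynomial | $K^L$ |
| Stochastic dynamics | $K^L$ | $K^L$ |

*Table 1. Worst-case number of episodes needed to reach inverse-polynomial average regret. Here $K\ge2$ is fixed, the temperature is tuned, and factors polynomial in the problem size are omitted.*

## 2 Background and prior art

### 2.1 Reinforcement learning

We consider episodic Markov decision processes with $S$ states, an action set $\mathcal A$ of size $A\ge2$, horizon $H$ and a fixed initial state. A model $M$ assigns to each triple $x=(h,s,a)$ a next-state distribution and a reward with mean $r^M(x)\in[0,1]$ and 1-sub-Gaussian noise. We call $M$ *deterministic* if its transitions are. These transitions may still be unknown to the agent.

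The true model is drawn from a known prior, with no independence assumptions. Let $V^*_M$ be the optimal expected return and $x_{t,h}$ the triple visited at step $h$ of episode $t$. The Bayesian regret is
$$\mathrm{BR}(T)=\sum_{t=1}^T\mathbb E\Big[V^*_M-\sum_{h=1}^H r^M(x_{t,h})\Big].$$

### 2.2 Deep exploration

The relevant work falls into three groups.

**(i) Committed sampling.** With one sample per episode, posterior sampling has $\tilde O(\sqrt T)$ regret (Osband et al., 2013); see Goo and Hong (2026) for minimax optimality. Guarantees without episodes let the time between samples grow (Ouyang et al., 2017; Xu et al., 2022).

**(ii) Resampling at every step.** Drawing a fresh sample at each step takes exponential time on a chain with two candidate models (Russo et al., 2018; Tarbouriech et al., 2023). These are the closest lower bounds we know. They do not apply to a fixed ensemble, because all $K$ heads agree to cross the chain with probability at least $2^{-K}$, whatever its length.

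**(iii) Ensembles.** Bootstrapped DQN keeps one head per episode, and its authors compare it experimentally with switching at every step (Osband et al., 2016). Bounds for ensemble sampling in bandits (Lu and Van Roy, 2017; Janz et al., 2026) involve one decision per draw. We know of no earlier regret bounds for an ensemble whose heads take turns within an episode.

### 2.3 Soft actors and switching rules

The *soft policy* of a model at temperature $\alpha>0$ is defined by $V^\alpha_{H+1}=0$ and
$$Q^\alpha_h=r+PV^\alpha_{h+1},\qquad V^\alpha_h(s)=\alpha\log\sum_a e^{Q^\alpha_h(s,a)/\alpha},\qquad \pi_h(a|s)\propto e^{Q^\alpha_h(s,a)/\alpha}.$$
It is the tabular counterpart of the soft actor of Haarnoja et al. (2018). For $\alpha=0$ we take any *greedy* policy, meaning one that is optimal from every state. We use two standard facts (Todorov, 2006; Ziebart, 2010).

* **(F1)** We have $Q^*\le Q^\alpha\le Q^*+\alpha H\log A$, and the soft policy is $\alpha H\log A$-optimal from every state.
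* **(F2)** In a deterministic model, the soft policy plays an action sequence with probability proportional to $e^{R/\alpha}$, where $R$ is the total mean reward of the sequence.

To isolate the effect of switching, we give the agent a perfect ensemble. At the start of each episode it draws $M_1,\dots,M_K$ independently from the posterior, and head $k$ is the policy of $M_k$ at temperature $\alpha$.

A *switching rule* selects the active head at each step. It may use the observations, the ensemble and private randomness. The *uniform rule*, which models PBAC, divides the episode into $L$ segments of length $m=H/L$ and draws an independent uniform head for each.

## 3 Deep exploration with switching heads

All proofs are in Appendix A. We write $\ell=\log(4KSAHT)$, and $C_0$ denotes a universal constant.

### 3.1 A regret bound for arbitrary switching

Our starting point is an inequality that charges each head once, however often it acts.

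**Lemma 1.** *Let $\mu_1,\dots,\mu_K,\sigma,\nu$ be laws on $\mathcal A^h$, where each $\mu_k$ has full support and $\nu(E)=1$ for a set $E$. Suppose that $\sigma(\cdot|y)$ is a convex combination of the next-action laws $\mu_k(\cdot|y)$ at every proper prefix $y$ with $\nu(y)>0$. If $\nu\le e^{\rho}\mu_k(\cdot|E)$ for all $k$, then*
$$\sigma(E)\ge e^{-K\rho}\prod_{k=1}^K\mu_k(E).$$

Take $E$ to be the event that the agent first leaves the well-explored region at a given triple. By (F2), a head's belief about what lies beyond that triple cancels when we condition on $E$. All heads therefore have nearly the same conditional law, and the lemma applies. We combine this with the division into known and unknown triples of Kearns and Singh (2002).

**Theorem 1.** *For every prior on deterministic models, every switching rule and every $\alpha\in(0,1]$,*
$$\mathrm{BR}(T)\le C_0\,T\left[\alpha H\log A+KSAH^3\Big(\frac{H^4\ell}{\alpha^2T}\Big)^{1/K}\right].$$

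The number of switches does not appear. The rule may even inspect the heads and try to obstruct them.

### 3.2 Limits of this bound

The next result shows that neither hypothesis of Theorem 1 can be dropped, and that its dependence on $\alpha$ is necessary.

**Theorem 2.** *For each $K\ge2$ there is a constant $c=c(K)$ such that the following holds for the uniform rule, for all $L\ge3$, $m\ge1$ and $\alpha\in[0,L^{-c}]$. In both parts, $S,A\le L^c$.*

*(a) Let $\varepsilon\in(0,1]$ satisfy $n_0:=\lceil K\log(K\varepsilon^{-K})\rceil\le L-3$. Some prior on deterministic models has*
$$\mathrm{BR}(T)\ge\frac{\varepsilon T}{6K}\qquad\text{for all }T\le L^{-c}\min\{\alpha^{-2}\varepsilon^{-K},\,K^{L-n_0}\}.$$

*(b) Some prior with known stochastic transitions has*
$$\mathrm{BR}(T)\ge\frac{T}{12K}\qquad\text{for all }T\le L^{-c}K^L.$$
*Its only unknowns are independent rewards of terminal states, and every suboptimal action loses at least $L^{-c}$.*

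Part (a) with $\alpha=0$ and $\varepsilon=1/2$ is the exponential lower bound for greedy actors. Part (b) needs neither correlated priors nor exponentially small gaps.

Higher temperatures do not avoid the problem. Consider a known model in which one initial action pays $u\in(0,1]$ and everything else pays zero. Then
$$\alpha\ge u\quad\Longrightarrow\quad \mathrm{BR}(T)\ge uT/(1+e).\tag{1}$$
Together these results determine the exponent.

**Corollary 1.** *Fix $K\ge2$. For deterministic models, the choice $\alpha=T^{-1/(K+2)}$ gives*
$$\mathrm{BR}(T)=\tilde O\big(SAH^{3+4/K}\,T^{1-1/(K+2)}\big)$$
*under every switching rule. Conversely, for all large $T$ there are $S,A,H\le\mathrm{polylog}(T)$ such that, for every $\alpha\ge0$, the uniform rule with $m=1$ has regret at least $T^{1-1/(K+2)}/\mathrm{polylog}(T)$ under some prior on deterministic models of that size.*

The duration $K^L$ in Theorem 2 is also sharp up to polynomial factors.

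**Theorem 3.** *For every prior and every $\alpha\ge0$, the uniform rule satisfies*
$$\mathrm{BR}(T)\le C_0LH^2S\ell\sqrt{K^{L-1}AT}+\alpha LHT\log A.$$

## 4 Hard environments

The environments behind Theorem 2 make the heads test whether they are the same head. The active head reports a fresh block of its hidden bits. A different head will almost certainly disagree with the report. It then takes a small bonus to enter a region that its predecessor considers worthless, and the predecessor quits as soon as it regains control. The test is the fingerprinting idea from communication complexity (Kushilevitz and Nisan, 1997). The task is to make this behavior optimal for every head without revealing the hidden bits.

We describe the case $m=1$. For larger $m$, insert $m-1$ idle steps after each step. Idle steps add the same constant to the soft values of all states, so they leave the policies unchanged. All reward noise is standard Gaussian.

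**Parameters.** Put
$$n=L-2,\quad \lambda=KL,\quad \zeta=\frac1{32\lambda},\quad \delta_0=\frac{\lambda^{-K-1}}{64},\quad p_h=1-\frac1{2K}-8\zeta h,\quad \kappa=1-\frac1{4K}.$$
Let $b$ be the least integer with $e^2(3/4)^b\le\delta_0$. The remaining parameters are $\varepsilon\in(0,1]$, an integer $n_0\le L-3$ and a bonus $\eta\in(0,\zeta/2]$.

**Hidden bits.** A model is a vector $\theta$ of independent bits. The bit $\theta_0$ has mean $\varepsilon$. For each step $n_0<h\le n$ there is a separate block $J_h$ of $b$ fair bits, and $J_h=\varnothing$ for $h\le n_0$. The *truthful report* at step $h$ is $Z_h(\theta)=\{j\in J_h:\theta_j=0\}$.

**States and actions.** There is an absorbing sink with mean reward zero. Every other state at step $h$ is a pair $(C,Z)$, where the *list* $C$ is a set of between $1$ and $K$ bit indices and $Z\subseteq J_{h-1}$ is the last report. The initial state is $(\{0\},\varnothing)$. At each step $h\le n$ the agent has two options.

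* It may *quit*, receiving $p_h$ and moving to the sink.
* It may continue with a new report $Z'\subseteq J_h$. If $|C|<K$, it may also add one index $i\in Z$ to the list for a bonus $\eta$. We write $C'$ for the resulting list.

Unavailable actions act as quitting. An episode *finishes* if it is outside the sink at step $n+1$. From then on actions have no effect.

**Deterministic variant.** Set $\delta=0$. Continuing leads to $(C',Z')$, and a truthful report earns an extra mean reward $2\eta$. A finished episode pays mean $|C|^{-1}\sum_{i\in C}\theta_i$ at its last step.

**Stochastic variant.** Set $\delta=\delta_0$, $\eta=\delta/(16Kb)$, $n_0=0$ and $\varepsilon=1/2$. Continuing earns the known extra reward $\delta\kappa|Z'|/b$ and leads to $(C',Z')$ with probability $1-\delta$. Otherwise an *audit* draws $j\in J_h$ uniformly. The next state is the sink if $j\in Z'$ and $(\{j\},\varnothing)$ if not. A finished episode moves to a terminal state $i$ drawn uniformly from $C$, where it receives mean reward $\theta_i$.

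In both variants we can take $S=1+(bL+1)^K2^b$ and $A=1+(b+1)2^b$. These are polynomial in $L$ for fixed $K$.

Call $\theta$ *alive* at $C$ if $\theta_i=1$ for all $i\in C$, and *dead* otherwise. If $|C|<K$, a *witness* at $(C,Z)$ is an index $i\in Z$ with $\theta_i=1$.

**Lemma 2.** *At steps $h\le n$, a dead model's optimal action is to quit. An alive model's optimal actions are to continue with the truthful report, adding a witness if one exists and adding nothing otherwise. Every other action loses at least $\eta$. If $\theta_0=1$, the optimal return is at least $1-1/(32K)$.*

Call a posterior *diffuse* if the blocks are independent under it and each has density at most $e$ with respect to the uniform law. Put $\Lambda=\log(LA^{L+1}K^L)$.

**Lemma 3.** *Suppose $\alpha\Lambda\le\eta$. In any episode, with probability at least $1-K^{-L}$, every action is optimal in the active head's model. If the posterior is diffuse, the episode finishes with probability at most $q:=4\lambda^KK^{n_0+3-L}$.*

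## 5 Conclusion

For soft actors under deterministic dynamics, the cost of switching is governed by the number of heads. If either condition fails, the cost can be exponential in the number of draws. PBAC uses soft actors and was evaluated in simulators with deterministic dynamics, so its design corresponds to the favorable case.

These results concern an idealized agent and are not guarantees for the PBAC implementation. The heads are exact posterior samples, the spaces are finite, and returns are undiscounted, which (F2) requires. The polynomial degree in Theorem 2 grows with $K$, and for ten heads the exponent in Corollary 1 is $11/12$. The separation is therefore an asymptotic one. Discounted returns and persistent trained ensembles remain open.

# Appendix

## A Proofs and derivations

Let $\mathcal F_t$ be the history before episode $t$. Given $\mathcal F_t$, the models $M,M_1,\dots,M_K$ are independent and identically distributed. In particular, $\mathbb EV^*_M=\mathbb EV^*_{M_k}$.

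### A.1 The bound for arbitrary switching

*Proof of Lemma 1.* By convexity and nonnegativity of the Kullback-Leibler divergence,
$$\mathrm{KL}(\nu(\cdot|y)\,\|\,\sigma(\cdot|y))\le\sum_k\mathrm{KL}(\nu(\cdot|y)\,\|\,\mu_k(\cdot|y))$$
at every proper prefix with $\nu(y)>0$. Data processing and the chain rule now give
$$\log\frac1{\sigma(E)}\le\mathrm{KL}(\nu\|\sigma)\le\sum_k\mathrm{KL}(\nu\|\mu_k)\le\sum_k\Big(\rho+\log\frac1{\mu_k(E)}\Big).\qquad\square$$

*Proof of Theorem 1.* Put
$$X=SAH,\qquad \xi=\frac{\alpha}{8KH^2},\qquad \rho=\frac{2H\xi}\alpha=\frac1{4KH},\qquad N=\lceil2\ell/\xi^2\rceil.$$
A triple is *known* if it was visited at least $N$ times in earlier episodes. Let $\hat r$ be the average of its first $N$ rewards. A model is *accurate* if its mean rewards are within $\xi$ of $\hat r$ on all known triples. The true model is inaccurate with probability at most $2Xe^{-N\xi^2/2}\le1/(2KT)$, and the same holds for each $M_k$. So in each episode all $K+1$ models are accurate with probability at least $1-1/T$.

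Fix an episode and condition on $\mathcal F_t$, $M$ and the ensemble. Let $\mu_k$ be the law of the action sequence when head $k$ acts alone in $M_k$. Let $\sigma$ be the law of the agent's actual action sequence.

Call a prefix known if it visits only known triples. Almost surely all the models agree with the observed transitions, so a known prefix visits the same triples and reaches the same state in all of them. At such a prefix,
$$\sigma(\cdot|y)=\sum_k\omega_k(y)\,\mu_k(\cdot|y),\tag{2}$$
where $\omega_k(y)$ is the conditional probability that head $k$ is active.

For an unknown triple $x$ at step $h$, let $E_x\subseteq\mathcal A^h$ consist of the sequences whose first unknown triple is $x$. Let $E_0\subseteq\mathcal A^H$ consist of the known sequences. Put
$$w_k(x)=\mu_k(E_x),\qquad w_k=\sum_xw_k(x)=1-\mu_k(E_0).$$

**Step 1: the heads agree on routes.** Let $E$ be $E_0$ or some $E_x$, and suppose it is nonempty. By (F2), $\mu_k(\cdot|E)$ is proportional to $\exp(\sum r^{M_k}/\alpha)$, where the sum runs over the known triples of the sequence. Indeed, on $E_x$ the remaining factor is $\exp(Q^\alpha_{M_k}(x)/\alpha)$, which is constant. Define $\nu_E$ in the same way from $\hat r$. If $M_k$ is accurate, then
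$$e^{-\rho}\nu_E\le\mu_k(\cdot|E)\le e^{\rho}\nu_E.\tag{3}$$
If all heads are accurate, then (2), (3) and Lemma 1 give
$$\sigma(E_x)\ge\tfrac12\prod_kw_k(x).\tag{4}$$

**Step 2: the regret of one episode.** We claim that, if all $K+1$ models are accurate,
$$V^*_{M_1}-\mathbb E_\sigma R\le7\alpha H\log A+6H^2\sum_kw_k,\tag{5}$$
where $R\in[0,H]$ is the true total mean reward of the action sequence. This is trivial if some $w_k>1/2$, so assume otherwise.

Let $\tilde\mu_k=\mu_k(\cdot|E_0)$. Define a law $\tilde\sigma$ on $E_0$ by (2), with $\tilde\mu_k$ in place of $\mu_k$. By (3), the next-action probabilities of any two of the $\tilde\mu_k$ differ by a factor of at most $e^{4\rho}$. Hence, for every $k$,
$$\tilde\sigma\le e^{4H\rho}\tilde\mu_k\le2e\,\mu_k\le6\mu_k.\tag{6}$$

Since $\mu_k(\cdot|y)\ge\mu_k(E_0|y)\,\tilde\mu_k(\cdot|y)$, the total variation distance between $\sigma(\cdot|y)$ and $\tilde\sigma(\cdot|y)$ is at most $\sum_k\mu_k(E_0^c|y)$. Coupling step by step and using (6), we obtain
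$$\mathrm{TV}(\sigma,\tilde\sigma)\le\sum_{h,k}\mathbb E_{\tilde\sigma}\,\mu_k(E_0^c\mid a_{1:h-1})\le6H\sum_kw_k.$$

Let $R_1$ be the total mean reward in $M_1$. The function $V^*_{M_1}-R_1$ is nonnegative, so (6) and (F1) bound its mean under $\tilde\sigma$ by $6\alpha H\log A$. On $E_0$ we have $|R-R_1|\le2H\xi\le\alpha H\log A$. These three bounds prove (5).

**Step 3: summing over episodes.** Let
$$\bar w_t(x)=\mathbb E\big[w_1(x)\mathbf 1\{M_1\text{ accurate}\}\,\big|\,\mathcal F_t\big],\qquad\bar w_t=\sum_x\bar w_t(x).$$
By (4) and the independence of the heads, episode $t$ visits an unknown triple with conditional probability at least
$$\tfrac12\sum_x\bar w_t(x)^K\ge\tfrac12X^{1-K}\bar w_t^K.$$
At most $XN$ episodes visit an unknown triple. Therefore $\sum_t\mathbb E\bar w_t^K\le2X^KN$, and Hölder's inequality gives $\sum_t\mathbb E\bar w_t\le X(2N)^{1/K}T^{1-1/K}$. Taking expectations in (5),
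$$\mathrm{BR}(T)\le7\alpha HT\log A+6KH^2X(2N)^{1/K}T^{1-1/K}+H.$$
The theorem follows because $N\le192K^2H^4\ell/\alpha^2$ and $K^{2/K}$ is bounded. $\square$

### A.2 The lower bounds

*Proof of Lemma 2.* We prove by backward induction that there are numbers $u_h$, depending on $\theta$ but not on the state, with the following properties.

* We have $|u_h-1|\le(n+1-h)\zeta$.
* A state where $\theta$ is dead has optimal value at most $p_h$.
* A state where $\theta$ is alive has optimal value $u_h$, plus $\eta$ if $h\le n$ and a witness exists.

At step $n+1$ this holds with $u_{n+1}=1$, because a dead state has value at most $1-1/K\le p_{n+1}$.

At a step $h\le n$, a continuing action has value
$$\eta\,\mathbf 1\{\text{an index is added}\}+(1-\delta)V^*_{h+1}(C',Z')+f(Z').$$
In the deterministic variant, $f(Z')=2\eta\mathbf 1\{Z'=Z_h(\theta)\}$. In the stochastic variant,
$$f(Z')=\frac\delta b\Big(\kappa|Z'|+\sum_{j\in J_h\setminus Z'}V^*_{h+1}(\{j\},\varnothing)\Big).$$
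By induction, $V^*_{h+1}(\{j\},\varnothing)$ is at least $\kappa+1/(8K)$ if $\theta_j=1$ and at most $\kappa-1/(4K)$ if $\theta_j=0$. Each misreported bit thus costs at least $\delta/(8Kb)=2\eta$. So in both variants an untruthful report lowers $f$ by at least $2\eta$. Moreover $0\le f\le\zeta$.

Put $u_h=(1-\delta)u_{h+1}+f(Z_h(\theta))$. Since $\delta u_{h+1}$ and $f$ both lie in $[0,\zeta]$, we have $|u_h-u_{h+1}|\le\zeta$. We now compare three kinds of action.

* *Continuing with $\theta$ alive at $C'$.* A truthful report leaves no witness for the next step, so its value is $u_h$ plus the current bonus. An untruthful report gains at most $\eta$ later and loses at least $2\eta$ now.
* *Continuing with $\theta$ dead at $C'$.* The value is at most $\eta+p_{h+1}+\zeta\le p_h-\eta$.
* *Quitting.* The value is $p_h\le u_h-\eta$.

A model that is dead at $C$ is also dead at $C'$. This identifies the optimal actions, gives the gap $\eta$ and completes the induction. Finally, $u_1\ge1-L\zeta=1-1/(32K)$. $\square$

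*Proof of Lemma 3.* For $\alpha>0$, Lemma 2 and (F1) show that each suboptimal action has probability at most $A^Le^{-\eta/\alpha}$. A union bound over actions and steps gives the first claim, which is trivial for $\alpha=0$.

Draw the heads $\theta^1,\dots,\theta^K$, the active indices $k_h$ and the audit coins in advance. Consider the steps $n_0<h<n$. Call $h$ a *switch* if $k_h\ne k_{h+1}$. Call $h$ *lucky* if either of the following holds:

* its audit coin comes up;
* it is a switch, and no $j\in J_h$ has $\theta^{k_h}_j=0$ and $\theta^{k_{h+1}}_j=1$.

Let $W$ and $U$ count switches and lucky steps. Given the active indices, the lucky events involve different blocks and coins, so they are independent. Each has probability at most $\delta+e^2(3/4)^b\le2\delta_0$.

Suppose that the episode finishes and every action is optimal for the active head. Whenever an index is added, the previous head was alive and reported that bit as zero, so the addition makes it dead. An audit that the episode survives resets the list to size one. Hence at most $K+1-|C|$ heads are alive at any time.

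At a switch $h$ that is not lucky, both $k_h$ and $k_{h+1}$ are alive at step $h+1$, so $|C|\le K-1$. The new head has a witness, and the list grows. The list shrinks only at audits. A run of consecutive steps that are not lucky therefore contains at most $K-1$ switches, which gives
$$W\le(K-1)(U+1)+U\le K(U+1).$$

The switch indicators are independent, and each is zero with probability $1/K$. Consequently,
$$\begin{aligned}\mathbb P(\text{finish})&\le K^{-L}+\mathbb E\,\lambda^{K(U+1)-W}\\&\le K^{-L}+\lambda^K(1+2\delta_0\lambda^K)^L\Big(\frac1K+\frac1\lambda\Big)^{L-n_0-3}\\&\le K^{-L}+e^{1+1/32}\lambda^KK^{n_0+3-L}\le q.\qquad\square\end{aligned}$$

*Proof of Theorem 2.* Let $\tau$ be the first episode that finishes. We first show that
$$\mathbb P(\tau\le T)\le\tfrac12\quad\Longrightarrow\quad\mathrm{BR}(T)\ge\frac{\varepsilon T}{6K}.\tag{7}$$
No observation before the first finish depends on $\theta_0$, so $\tau$ is independent of $\theta_0$. The mean rewards of the continuing actions in an episode sum to at most $\frac32L\zeta=3/(64K)$.

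Suppose $\theta_0=1$. By Lemma 2, an unfinished episode falls short of the optimal return by at least $27/(64K)$, and a finished one exceeds it by at most $5/(64K)$. The conditional regret of each of the first $T$ episodes is thus at least $11/(64K)\ge1/(6K)$. Given $\theta_0=0$, the expected regret is nonnegative. This proves (7).

**Part (b).** Use the stochastic variant. Both $1/\eta$ and $\Lambda$ are polynomially bounded in $L$. For large $c$ we therefore have $\eta\ge L^{-c}$ and $\alpha\Lambda\le\eta$. Until the first finish the posterior equals the prior, so Lemma 3 gives $\mathbb P(\tau\le T)\le Tq$. Now apply (7) for $T\le1/(2q)$.

**Part (a).** Use the deterministic variant and put
$$D=\big(128\eta^2\log(16L2^b)\big)^{-1}.$$
If $\alpha>0$, take $\eta=\alpha\Lambda$, which is at most $\zeta/2$ for large $c$. If $\alpha=0$, take $\eta\le\zeta/2$ small enough that $D\ge24K^L$.

Until the first finish, every observation depends on at most one block. The posterior therefore remains a product over the blocks and $\theta_0$, and $\theta_0$ keeps mean $\varepsilon$.

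A head with $\theta_0=0$ is dead. To be outside the sink at step $n_0+1$, an episode needs all heads to have $\theta_0=1$, or some head to be unused in the first $n_0$ steps, or a suboptimal action. For episodes $t\le\tau$ this has conditional probability at most
$$\varepsilon^K+Ke^{-n_0/K}+K^{-L}\le3\varepsilon^K.$$
Let $Y$ count such episodes among the first $\min(T,\tau)$. If $T\le D/(24\varepsilon^K)$, Markov's inequality gives $\mathbb P(Y>D)\le1/8$.

For each step $h$ and report $z$, draw in advance the noise terms of the successive rewards observed with that report. By the Gaussian maximal inequality, all their partial sums of length at most $D$ are bounded in absolute value by $1/(8\eta)$, except with probability
$$2L2^b\exp\big(-1/(128\eta^2D)\big)=\tfrac18.$$

Suppose this bound holds and $Y\le D$. Before any episode $t\le\min(T,\tau)$, report $z$ has been made $v\le D$ times at step $h$, with some noise sum $G$. Subtract the known bonuses from the observations. The log-likelihood ratio of the hypothesis $Z_h(\theta)=z$ against pure noise is then
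$$2\eta G\pm2\eta^2v\in[-\tfrac12,\tfrac12].$$
So the posterior is diffuse, and Lemma 3 gives $\mathbb P(\tau\le T)\le\frac14+Tq$.

Hence (7) applies whenever $T\le\min\{D/(24\varepsilon^K),\,1/(4q)\}$. For large $c$ this includes the stated range. $\square$

*Proof of Corollary 1.* The upper bound is Theorem 1. For the lower bound, put $u=T^{-1/(K+2)}$ and $H=L=\lceil(2K+3)\log T\rceil$, and take $S$ and $A$ as in Section 4. If $\alpha\ge u$, use (1).

If $\alpha<u$, apply Theorem 2(a) with $\varepsilon=uL^{-c}$. For large $T$ we have $\alpha\le L^{-c}$ and $n_0\le2K\log T\le L-3$. Moreover,
$$K^{L-n_0}\ge T^2\ge L^cT,\qquad\alpha^{-2}\varepsilon^{-K}\ge L^cT.$$
The regret is therefore at least $uT/(6KL^c)$. $\square$

### A.3 The general upper bound

*Proof of Theorem 3.* The empirical law of $v$ independent samples on $S$ points satisfies $\mathbb P(\|\hat P-P\|_1\ge u)\le2^Se^{-vu^2/2}$ (Weissman et al., 2003). Let $v_t(x)$ count the visits to $x$ before episode $t$, and put
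$$d_t(x)=\min\{1,\sqrt{\beta/v_t(x)}\},$$
where $\beta$ is a sufficiently large universal multiple of $S+\ell$.

Apply this inequality and sub-Gaussian concentration to $M$. The same bounds hold for each $M_k$, because it has the same joint law with $\mathcal F_t$. With probability at least $1-1/T$, every $M_k$ is therefore within $d_t(x)$ of $M$ at every $x$, both in mean reward and in total variation. Condition on $\mathcal F_t$, the models and the active heads, and suppose that this event holds.

Let $\pi_i$ be the policy of segment $i$, and let $z_i$ be the step and state at which the segment starts. Let $V_i$ be the true value function of $\pi_i$. Let $B_i(z)$ be the expected sum of $d_t$ when $\pi_i$ runs in $M$ from $z$ to the end of the episode. Unrolling the Bellman equation shows that the value of $\pi_i$ in any $M_k$ is within $HB_i$ of $V_i$.

By (F1), $\pi_i$ is $\alpha H\log A$-optimal in its own model. Comparing it there with $\pi_{i-1}$ gives
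$$V_{i-1}-V_i\le H(B_{i-1}+B_i)+\alpha H\log A.$$
The expected return telescopes to
$$V_1(z_1)+\sum_{i\ge2}\mathbb E(V_i-V_{i-1})(z_i),$$
and $\mathbb EB_{i-1}(z_i)\le\mathbb EB_{i-1}(z_{i-1})$. So the expected return falls short of the first active model's optimal value by at most
$$2H\sum_i\mathbb EB_i(z_i)+\alpha LH\log A.\tag{8}$$

Now remove the conditioning. Let $G_i$ be the event that all later segments use the head of segment $i$. It has probability at least $K^{1-L}$ and is independent of the models and of everything up to the start of that segment. Hence
$$\mathbb EB_i(z_i)\le\sum_h\mathbb E[d_t(x_{t,h})\mid G_i]\le\sum_h\sqrt{K^{L-1}\,\mathbb E\,d_t(x_{t,h})^2}.$$
For each $h$ we have $\sum_td_t(x_{t,h})^2\le SA(1+\beta\log(eT))$. Summing (8) over $t$ with the Cauchy-Schwarz inequality, and adding $H$ for the failure events, proves the theorem. $\square$
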